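# How Many Extra Edges Are Enough: Tight Bounds for Elimination with Deterministic Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartels and Bilmes showed that vertex elimination can miss the optimal state space triangulation of a Bayesian network with deterministic variables, and proposed adding extra edges before eliminating. In this paper, we determine how many edges are needed. For $n$ variables of equal cardinality, optimal width at most $k$ with $3\le k\le n$, and $m$ extra edges, the worst-case width of the best elimination is

$$\Theta\Big(\max(n-m,0)+k\log\Big(2+\frac{n^2}{k(m+n)}\Big)\Big).$$

Here width counts the variables of a maximal clique that contribute to its state space. The lower bound holds on networks of bounded degree. For binary variables, $(1-\epsilon)n$ extra edges can leave an exponential state space when the optimum is 2, and $\Theta(n^2/\log n)$ edges are necessary and sufficient in the worst case to keep a polynomial state space polynomial. We also show that the state space of the best elimination order is NP-hard to approximate within $2^{n^{1-\epsilon}}$, even when the optimal triangulation is known. Finally, we disprove a conjecture of Bartels and Bilmes on observed variables and give a bound to replace it.

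## 1 INTRODUCTION

The cost of junction tree inference is commonly measured by the state space of a triangulation, and triangulations are commonly found by vertex elimination. When all variables are random and hidden, nothing is lost by doing so: some minimal triangulation is optimal, and elimination produces every minimal triangulation [2, 10].

Bartels and Bilmes [2] observed that deterministic variables change this. Such a variable costs nothing in a clique that holds its parents, so enlarging a clique can make it cheaper. They gave a five-variable network, with a cardinality parameter $\eta$, whose optimal state space is $2\eta^3$ while elimination needs order $\eta^4$. Their remedy is to add extra edges and then eliminate. They proposed choosing these from the *ancestral* edges, and asked whether a smaller set would do. The method was developed further in [3, 4].

In that example the best elimination costs only the $4/3$ power of the optimum. This leaves open whether elimination, perhaps with a few well-chosen edges, always comes within a polynomial of the optimum. We know of no earlier lower bound that rules this out.

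In this paper, we determine the worst-case trade-off between the number of extra edges and the width, up to a constant factor. It has a sharp threshold at $n$ edges. With $(1-\epsilon)n$ edges, a binary network of optimal state space 2 may still require $2^{\Omega(\epsilon n)}$ states. With $n-1$ edges, a quasi-polynomial approximation always exists. Further progress is slow, and a polynomial approximation can require $\Omega(n^2/\log n)$ extra edges in a network that has only $O(n)$ edges of its own. The lower bounds allow arbitrary extra edges, so they limit every rule for selecting them. The upper bounds start from an optimal triangulation and may use edges that are not ancestral.

We also consider the search for the best elimination order. It is NP-hard to distinguish binary networks that have an order of linear state space from those in which every order costs at least $2^{n^{1-\epsilon}}$. Without determinism the corresponding problem is essentially treewidth. That problem is hard to approximate within any constant [6], but it has a logarithmic approximation [1], which easily distinguishes these two cases.

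Section 2 gives definitions and known facts. Section 3 proves the trade-off. Section 4 proves the hardness result. Section 5 treats observed variables and [2, Conjecture 20], and Section 6 concludes.

## 2 BACKGROUND

A **network** is a directed acyclic graph on a set $V$ of $n$ variables. Each variable is **random** or **deterministic**, and each deterministic variable has at least one parent. The **moral graph** $G$ makes each variable and its parents a clique. The **degree** of the network is the maximum degree of $G$. A **triangulation** is a chordal supergraph of $G$ on $V$.

For a vertex set $A$ in a graph, $\partial A$ is the set of vertices outside $A$ with a neighbor in $A$, and $\overline A=A\cup\partial A$. Logarithms are base 2, $x_+=\max(x,0)$, and $\log^+x=(\log x)_+$.

**Definition 1.** *A vertex $v\in C$ is **free** in $C$ if it is random or has a parent outside $C$. Write $\mathrm{fr}(C)$ for the set of these vertices. The **state space** of $C$ is the product of their cardinalities, and the state space of a triangulation is the sum over its maximal cliques [2]. The **width** of a triangulation is the largest $|\mathrm{fr}(C)|$ over its maximal cliques $C$.*

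To **eliminate** a vertex is to make its neighbors a clique and then delete it. Eliminating all vertices in some order, and adding the new edges to the starting graph, gives a triangulation. Extra edges added during this process can equally be added at the start [2, Lemma 31].

**Definition 2.** *$S^*$ and $w^*$ are the smallest state space and smallest width of any triangulation. $S_m$ and $w_m$ are the smallest values obtainable by adding at most $m$ edges to $G$ and then eliminating.*

Until Section 5, all variables have the same cardinality $q\ge2$. A triangulation has at most $n$ maximal cliques, so

$$q^{w^*}\le S^*\le nq^{w^*},\qquad q^{w_m}\le S_m\le nq^{w_m}.\tag{1}$$

A **tree decomposition** assigns a vertex set, or **bag**, to each node of a tree. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. If the tree is a path, it is a **path decomposition**. The maximal cliques of a triangulation form a tree decomposition, called a **junction tree**. Conversely, completing the bags of a tree decomposition gives a triangulation whose maximal cliques are bags.

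**Lemma 3.** *For every tree decomposition of a graph and every vertex set $A$, deleting some bag leaves no component with more than $|A|/2$ vertices of $A$.* [13]

Fix a supergraph $G^+$ of $G$ and an elimination order. Let $K_v$ be the component containing $v$ in the subgraph of $G^+$ induced by $v$ and the earlier vertices. Put $B_v=\{v\}\cup\partial K_v$, with neighbors taken in $G^+$.

**Lemma 4.** *$B_v$ consists of $v$ and its neighbors at the time it is eliminated, and every maximal clique of the resulting triangulation is some $B_v$. If $G^+$ is connected, the sets $B_v$ are the bags of a tree decomposition on a rooted tree with node set $V$, the **elimination tree**, in which the subtree at $v$ has node set $K_v$.* [9, 14]

Note that $v\in B_u$ implies $K_u\subseteq K_v$.

The lower bounds use expanders [8]. There are constants $d$ and $0<\gamma\le1$ such that, for every $N\ge1$, some $N$-vertex graph $X_N$ of maximum degree at most $d$ satisfies

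$$|\partial A|\ge\gamma\min(|A|,N-|A|)\quad\text{for all }A.\tag{2}$$

We fix these graphs and put $\beta=\gamma/4$.

**Lemma 5.** *Deleting fewer than $\beta N$ vertices from $X_N$ leaves a component with more than $N/2$ vertices. Hence every tree decomposition of a graph containing $X_N$ has a bag with at least $\beta N$ vertices of $X_N$.*

*Proof.* Otherwise some union $A$ of components has $N/4\le|A|\le3N/4$. All of $\partial A$ was deleted, which contradicts (2). The second statement follows from Lemma 3. □

## 3 ELIMINATION WITH EXTRA EDGES

This section determines the worst case of $w_m$. First, an upper bound is proven for all networks. Next, two constructions show that each of its terms is necessary. Last, the bounds are combined and translated into state spaces.

### 3.1 WHEN FEW EDGES ARE ENOUGH

We first find a tree decomposition with few leaves, and then pay at most $n-1$ extra edges per leaf. The first step adapts the usual separator bound on pathwidth [5].

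**Lemma 6.** *Suppose $w^*\le k$. Let $A$ and $W$ be disjoint, with $\partial A\subseteq W$ in $G$ and $|A|\le2^jk$ for an integer $j\ge0$. Then $G[A\cup W]$ has a path decomposition in which every bag contains $W$ and has at most $|\mathrm{fr}(W)|+(j+1)k$ free vertices.*

*Proof.* The proof is by induction on $j$. For $j=0$, use the single bag $A\cup W$.

Otherwise apply Lemma 3 to $A$ and a junction tree of width at most $k$, obtaining a bag $Z$. Put $W'=W\cup(Z\cap A)$. If a vertex of $Z\cap A$ is not free in $Z$, then its parents lie in both $Z$ and $A\cup W$, and hence in $W'$. Thus $|\mathrm{fr}(W')|\le|\mathrm{fr}(W)|+k$.

Each component $A'$ of $G[A\setminus Z]$ has $|A'|\le2^{j-1}k$ and $\partial A'\subseteq W'$. Start with the bag $W'$ and concatenate the decompositions for the pairs $(A',W')$. □

**Lemma 7.** *Suppose $w^*\le k$, let $\ell\ge1$ be an integer, and put $j=\lceil\log^+(n/(\ell k))\rceil$. Then $G$ has a rooted tree decomposition with at most $\ell$ leaves and at most $(j+2)k$ free vertices per bag.*

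*Proof.* Root a junction tree of width at most $k$, with bags $C_t$. Let $A_t$ be the set of vertices that occur only in the subtree at $t$. Call $t$ heavy if it is the root or $|A_t|>n/\ell$. Incomparable nodes have disjoint sets $A_t$, so the heavy nodes form a rooted tree with at most $\ell$ leaves.

If $s$ is not heavy and lies immediately below a heavy node $t$, then Lemma 6 applies to $(A_s,C_t)$. Replace each heavy node $t$ by a path consisting of $C_t$ followed by all of these path decompositions. Attach the heavy nodes immediately below $t$ to the lower end of the path. Every bag on the path contains $C_t$, so the result is a tree decomposition, and no leaves have been added. □

The extra edges in the next lemma are chosen as in the skeleton graph of sparse matrix factorization [9]. The additional issue is to control the number of free vertices.

**Lemma 8.** *Let $U\subseteq V$ be nonempty and closed under taking parents. Suppose $G[U]$ has a rooted tree decomposition with at most $\ell$ leaves and at most $\kappa$ free vertices per bag. After adding at most $\ell(|U|-1)$ edges, $G[U]$ can be eliminated so that every $B_v$ has at most $2\kappa+1$ free vertices.*

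*Proof.* Let $C_t$ denote the bags, and let $t(v)$ be the highest node containing $v$. At each node $t$, list the vertices with $t(v)=t$ in reverse topological order. Let the successor $v^+$ be the next vertex in the list. If $v$ is last, let $v^+$ be the first vertex of the nearest nonempty list above, when one exists.

The successors define a rooted forest on $U$ with at most $\ell$ leaves. Eliminate in any order that puts each $v$ before $v^+$. Define

$$D_v=\{u\in C_{t(v)}:u=v\text{ or }u\text{ is above }v\text{ in the forest}\}\cup\{v^+\},$$

omitting $v^+$ when it does not exist. The bags containing a vertex are connected, so

$$D_v\setminus\{v\}\subseteq D_{v^+}.\tag{3}$$

Add the edge $uv$ whenever $u\in D_v\setminus\{v\}$ and no $x$ with $x^+=v$ has $u\in D_x$. For fixed $u$, these vertices $v$ are pairwise incomparable by (3). There are therefore at most $\ell$ of them, and there are none if $u$ is a leaf. This gives at most $\ell(|U|-1)$ edges.

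We show by induction along the order that $B_v=D_v$. A vertex $u\in D_v\setminus\{v\}$ is either joined to $v$ by an added edge, or lies in $D_x=B_x$ for some $x$ with $x^+=v$. In the second case, eliminating $x$ joins it to $v$. Conversely, let $u$ be a neighbor of $v$ when $v$ is eliminated. If $uv$ is an edge of $G$, then $u$ is above $v$ and lies in $C_{t(v)}$. If it is an added edge, then $u\in D_v$ by construction. If it arose from eliminating $x$, then $u,v\in D_x$, and (3) gives $u\in D_v$.

Finally, suppose $u\ne v^+$ is free in $D_v$ but not in $C_{t(v)}$. Then $u$ has a parent $p$ that precedes $v$ in the list of $t(v)$. The vertex $u$ is not in that list, since it would precede $p$. Hence $u$ lies in the bag immediately above $t(v)$. That bag omits $p$, so $u$ is free there. This gives $|\mathrm{fr}(D_v)|\le2\kappa+1$. □

**Theorem 9.** *Suppose $n\ge2$ and $w^*\le k$. With $\ell=\max(1,\lfloor m/(n-1)\rfloor)$,*

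$$w_m\le(n-1-m)_++2k\Big\lceil\log^+\frac{n}{\ell k}\Big\rceil+4k+1.$$

*Proof.* If $m\ge n-1$, combine Lemmas 7 and 8 with $U=V$.

Otherwise let $U$ be the first $m+1$ vertices in a topological order. Restrict the decomposition of Lemma 7, with $\ell=1$, to $U$. This creates no free vertices. Eliminate $U$ as in Lemma 8, and then eliminate $V\setminus U$. For $v\in U$, the set $B_v$ gains only vertices of $V\setminus U$. For all other $v$ we have $B_v\subseteq V\setminus U$. The width is therefore at most $n-1-m$ more than the bound of Lemma 8. □

### 3.2 FEWER THAN $n$ EDGES ARE NOT ENOUGH

The lower bounds rest on a deterministic network in which a cheap set cannot contain many late variables without containing almost all early ones. Similar stacks of expanders are used in pebbling [12].

**Definition 10.** *The **trunk** $Q(N,T)$ has vertices $(i,x)$ for $1\le i\le T$ and $x\in V(X_N)$. The index $i$ is the **layer**, and $x$ is the **column**. The first layer is a directed path, whose first vertex is the **source**. The parents of $(i+1,x)$ are the vertices $(i,y)$ with $y$ equal or adjacent to $x$. The source is random and all other vertices are deterministic.*

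In the moral graph, every layer except the last contains a copy of $X_N$. To **pad** a network is to attach a directed path of deterministic vertices to one of its random vertices. All networks constructed in Section 3 have degree at most a constant $\Delta$ that depends only on $d$. Put $c_0=6/(\beta\gamma)$.

**Lemma 11.** *Let $C$ be a vertex set in which at most $\beta N/4$ deterministic trunk vertices are free. Suppose that either*

*(a) $C$ contains at least $\beta N$ vertices of layer $j$, or*

*(b) $C$ contains more than $c_0N$ vertices of layers $j,\dots,T$.*

*Then $C$ omits at most $c_0N$ vertices of layers $1,\dots,j$.*

*Proof.* Let $a_i$ count the vertices of $C$ in layer $i$, and let $f_i$ count the free ones. Put $\psi(a)=\min(a,N-a)$. The $a_{i+1}-f_{i+1}$ vertices of $C$ in layer $i+1$ that are not free have all their parents in $C$. By (2), and because $\psi$ is 1-Lipschitz,

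$$a_i\ge a_{i+1}+\gamma\psi(a_{i+1})-2f_{i+1}.$$

Summing over consecutive layers gives two inequalities:

$$a_i\ge a_{i'}-\beta N/2\quad(i\le i'),\qquad\sum_{i=1}^T\psi(a_i)\le 3N/\gamma.$$

In case (a), every $i\le j$ has $a_i\ge\beta N/2$, and so $N-a_i\le(2/\beta)\psi(a_i)$. Summing proves the claim.

In case (b), some $i\ge j$ has $a_i\ge\beta N$. Otherwise $a_i=\psi(a_i)$ for all $i\ge j$, and their sum would be at most $3N/\gamma\le c_0N$. Apply (a) to layer $i$. □

**Theorem 12.** *For all $0\le m<n$, some $n$-vertex network of degree at most $\Delta$ has $w^*=1$, $S^*=q$, and $w_m=\Omega(n-m)$.*

*Proof.* Put

$$N=\Big\lfloor\frac{n-m}{(\Delta+1)(c_0+4)}\Big\rfloor.$$

If $N=0$, a single padded random vertex suffices. Otherwise take $Q(N,T)$ with $T=\lfloor n/N\rfloor$ and pad it with fewer than $N$ vertices. There is only one random variable, so the complete graph has width 1 and state space $q$.

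Suppose an elimination with at most $m$ extra edges has width at most $\beta N/4$. By Lemma 5, some maximal clique $B_v$ contains at least $\beta N$ vertices of layer $T-1$. By Lemma 11, it omits at most $(c_0+2)N$ vertices of the network. Since $K_v\cap B_v=\{v\}$, we have $|K_v|\le(c_0+2)N+1$.

Every vertex of $B_v\setminus\{v\}$ is joined to $K_v$ by an edge of $G$ or an extra edge. Hence

$$n-(c_0+2)N\le|B_v|\le1+\Delta|K_v|+m.$$

This gives $n-m\le(\Delta+1)(c_0+3)N$, contrary to the choice of $N$. Thus $w_m>\beta N/4$. □

### 3.3 NEARLY QUADRATICALLY MANY EDGES CAN BE NEEDED

We next attach random variables to a trunk. Every substantial branch of a cheap elimination tree must then reach a constant fraction of the trunk, which takes $\Omega(n)$ edges per branch. With few edges there are few branches, so some of the random variables must be processed along a path.

**Lemma 13.** *In an elimination of width at most $W$, every set $\overline{K_v}$ has at most $W$ free deterministic vertices.*

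*Proof.* Let $B_u$ be a maximal clique containing $B_v$. Then $K_u\subseteq K_v$, so $\partial K_v\subseteq B_u\subseteq\overline{K_v}$. A deterministic vertex of $K_v$ has all its parents in $\overline{K_v}$. A vertex of $\partial K_v$ that is free in $\overline{K_v}$ is also free in $B_u$. □

**Definition 14.** *The graph $H(p,h)$ has a copy of $X_p$ at each node of the complete ternary tree of height $h$. Corresponding vertices of adjacent copies are joined. The **fiber** of $x\in V(X_p)$ is the set of all copies of $x$.*

The following is the three-branch argument of Parsons [11], with expanders in place of single vertices. See [7] for the general relation between pathwidth, treewidth, and tree height.

**Lemma 15.** *Every path decomposition of $H(p,h)$ has a bag that contains at least $(h+1)\beta\gamma p/2$ vertices and meets at least $\beta p$ fibers.*

*Proof.* The case $h=0$ is Lemma 5. For $h>0$, apply induction to the restrictions of the decomposition to the three branches below the root. Number the branches so that the resulting bags $P_1,P_2,P_3$ occur in this order, with ties allowed.

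Let $F_i\subseteq V(X_p)$ index the fibers that $P_i$ meets in branch $i$. Let $Z$ index the fibers that $P_2$ meets outside branch 2.

No path in $X_p-Z$ joins $F_1\setminus Z$ to $F_3\setminus Z$. Such a path, taken in the root copy and extended along two fibers, would join $P_1$ to $P_3$ while avoiding $P_2$. The components of $X_p-Z$ meeting $F_1$ and those meeting $F_3$ therefore form two disjoint sets, each of size at least $\beta p-|Z|$.

Applying (2) to the smaller set gives $|Z|\ge\gamma(\beta p-|Z|)$, so $|Z|\ge\beta\gamma p/2$. Thus $P_2$ has this many vertices in addition to those in branch 2, where it already meets $\beta p$ fibers. □

**Theorem 16.** *For all $3\le k\le n$ and $m\ge0$, some $n$-vertex network of degree at most $\Delta$ has $w^*\le k$ and*

$$w_m=\Omega\Big(k\log\Big(2+\frac{n^2}{k(m+n)}\Big)\Big).$$

*Proof.* Put

$$p=\lfloor(k-1)/2\rfloor,\qquad\ell=\big\lceil16\big((\Delta+1)n+2m\big)/n\big\rceil.$$

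If $\ell p>n/8$, the claimed bound is $\Omega(k)$. In that case orient $X_k$ acyclically, make its vertices random, and pad. The complete graph has width $k$, and Lemma 5 gives $w_m\ge\beta k$.

Otherwise let $h$ be the largest integer for which $\ell$ copies of $H=H(p,h)$ have at most $n/8$ vertices in total. Then $h+1=\Omega(\log(2+n/(\ell p)))$, so it suffices to prove $w_m=\Omega((h+1)p)$. Let $N$ be the largest integer with

$$(c_0+1)N<(h+1)\beta\gamma p/2.\tag{4}$$

If $N=0$, then $(h+1)p=O(1)$ and the preceding network again suffices. Assume $N\ge1$. Since $(h+1)p\le n/8$, we have $c_0N\le n/16$.

*The network.* Take a trunk $Q(N,T)$ with $T=2\lfloor n/(4N)\rfloor$. It has at most $n/2$ vertices, and its first and last $T/2$ layers each have at least $n/8$. Add $\ell$ copies of $H$, all of whose vertices are random. We call these the $H$-vertices. Direct the fiber edges away from the root, and orient each copy of $X_p$ acyclically. Give each $H$-vertex one additional parent in the last $T/2$ layers, using distinct parents for distinct vertices. Pad at the source to reach $n$ vertices.

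For each node of each ternary tree, form a bag from the trunk, the padding, the copy of $X_p$ at that node, and the copy immediately above it, if any. These bags give a tree decomposition with at most $2p+1\le k$ free vertices per bag. Thus $w^*\le k$.

*There are few branches.* Suppose an elimination with at most $m$ extra edges has width $W\le\beta N/4$. Call $v$ large if $K_v$ contains more than $c_0N$ $H$-vertices, and small otherwise.

If $v$ is large, $\overline{K_v}$ contains more than $c_0N$ vertices of the last $T/2$ layers. Lemmas 13 and 11(b) then give

$$|\overline{K_v}|\ge n/8-c_0N\ge n/16.$$

For pairwise disjoint sets $K_v$, counting degrees in $G^+$ gives

$$\sum_v|\overline{K_v}|\le(\Delta+1)n+2m.$$

The large nodes are closed upward in the elimination tree, so they form a possibly empty subtree with at most $\ell$ leaves. Call a node a fork if at least two large nodes lie immediately below it. There are fewer than $\ell$ forks.

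*One copy has a narrow path decomposition.* Every bag $B_v$ contains at most $W$ $H$-vertices, because they are free in any maximal clique containing it. Some copy of $H$ therefore has at most $W$ vertices in the bags of forks. Remove those vertices from this copy and call the remainder $H'$.

Delete the forks from the elimination tree. Each vertex of $H'$ occurs in the bags of exactly one remaining component. A component is either a subtree of small nodes, or a path of large nodes with such subtrees attached.

For a component of the first kind, with root $u$, use the single bag $K_u\cap V(H')$. For the second kind, list the bags $B_v$ along the path. After $B_v$, insert $B_v\cup K_u$ for each small node $u$ immediately below $v$. This set contains every bag in the subtree at $u$, because $\partial K_u\subseteq B_v$.

Restrict all these bags to $H'$, concatenate the components, and put the removed vertices into every bag. The result is a path decomposition of $H$ with bags of size at most $2W+c_0N\le(c_0+1)N$. This contradicts (4) and Lemma 15. Hence $w_m>\beta N/4=\Omega((h+1)p)$. □

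### 3.4 THE TRADE-OFF

**Theorem 17.** *For all $3\le k\le n$ and $m\ge0$, the maximum of $w_m$ over $n$-vertex networks with $w^*\le k$ is*

$$\Theta\Big((n-m)_++k\log\Big(2+\frac{n^2}{k(m+n)}\Big)\Big).$$

*The implied constants are absolute. The same holds for networks of degree at most $\Delta$.*

*Proof.* Theorem 9 gives the upper bound. The larger of the bounds in Theorems 12 and 16 is at least half their sum. □

**Corollary 18.** *The following hold for binary networks and fixed $0<\epsilon<1$. All the lower bounds hold with bounded degree.*

1. *There are networks with $S^*=2$ and $S_m=2^{\Omega(\epsilon n)}$ for every $m\le(1-\epsilon)n$.*
2. *Every network with $n\ge2$ has $S_{n-1}\le(S^*)^{O(\log n)}$.*
3. *There are networks with $S^*\le n^2$ and $S_m=n^{\Omega(\epsilon\log n)}$ for every $m\le n^{2-\epsilon}$.*
4. *If $S^*$ is polynomial in $n$ and $m=\Omega(n^2/\log n)$, then $S_m$ is polynomial. For every $m=o(n^2/\log n)$, there are networks with $S^*\le n^2$ for which $S_m$ is superpolynomial.*

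*Proof.* Use (1) throughout. Part 1 is Theorem 12, and part 2 is Theorem 9 with $k=w^*$. The upper bound in part 4 is Theorem 9 with $k=\Theta(\log n)$. The remaining lower bounds are Theorem 16 with $k=\lfloor\log n\rfloor$. □

With larger cardinalities, exact optimality can take $\Omega(n^2)$ edges. Take $k=3$ and $q=n+1$. For a small enough constant $c>0$ and large $n$, Theorem 16 gives a network with $w_m\ge4$ for $m\le cn^2$. It has $S_m\ge q^4>nq^3\ge S^*$.

## 4 COMPLEXITY

Bartels and Bilmes proved that the decision problem for optimal state space is NP-complete [2, Theorem 28]. We show that restricting the search to elimination orders makes even very coarse approximation hard. The networks used have one random variable, so the complete graph is always an optimal triangulation.

**Definition 19.** *An instance of GAPELIMINATION$(b,\epsilon)$ is a binary network with one random variable and in-degree at most $b$. The task is to distinguish $S_0\le bn$ from $S_0\ge2^{n^{1-\epsilon}}$.*

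**Theorem 20.** *There is a constant $b$ such that GAPELIMINATION$(b,\epsilon)$ is NP-hard for every fixed $0<\epsilon<1$.*

*Proof.* We reduce from 3SAT with at most four occurrences of each variable, which is NP-complete [15]. Let $\varphi$ be such a formula, and let $N\ge100$ be a parameter.

Fix a constant integer $T\ge4(\Delta+1)(c_0+2)$. Also fix a constant $\rho$ such that any two sets of at least $N/32$ vertices of $X_N$ are within distance $\rho$. It exists because, by (2), neighborhoods grow by a factor $1+\gamma$ until they exceed $N/2$.

To *link* two vertices is to give them a new common child, which makes them adjacent in the moral graph. The network has one random vertex $r$, and is built as follows.

- For each literal $\lambda$ and each $x\in V(X_N)$, create a directed path $r\to z'_{\lambda,x}\to z_{\lambda,x}$. Call $z_{\lambda,x}$ a *selector*, and link it to $r$.
- For each variable $y$ of $\varphi$, link $z_{y,x}$ to $z_{\neg y,x'}$ whenever $x$ and $x'$ are within distance $\rho$.
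- For each clause $c$, create a trunk $Q_c=Q(N,T)$ whose source is now a deterministic child of $r$. For each $\lambda\in c$, link $z_{\lambda,x}$ to every vertex in column $x$ of $Q_c$.

There are $n=O(N|\varphi|)$ vertices, and every vertex other than $r$ has bounded degree.

Suppose $\varphi$ is satisfiable. Eliminate the link vertices, then the selectors of true literals, then $r$, and then the rest. These selectors are pairwise nonadjacent, so every clique formed before $r$ has bounded size. Every clause has a true literal, so $B_r$ contains all remaining vertices. Only $r$ is free in $B_r$, and no later clique is maximal. Hence $S_0=O(n)$.

Conversely, suppose some order has width $W\le\beta N/100$. Then $W+1\le N/32$. Call a literal *chosen* if at least $N/4$ of its selectors are eliminated before $r$. We show in three steps that the chosen literals extend to a satisfying assignment.

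*Step 1: a maximal clique $B_u$ with $u\ne r$ has at most $W+1$ selectors.* If $r\notin B_u$, then for each selector $z\in B_u$, either $z$ or its parent $z'$ is a free vertex of $B_u$.

If $r\in B_u$, then $r\notin K_u$. For a selector $z\in\partial K_u$, neither neighbor of $z'$ is in $K_u$, so $z'\notin\partial K_u$. Thus every selector $z\in B_u$ is free unless $u\in\{z,z'\}$, and there is at most one such exception.

*Step 2: $B_r$ is maximal, and opposite literals are not both chosen.* Let $P$ and $P'$ be any sets of at least $N/4$ selectors of $y$ and $\neg y$, respectively. Restrict a junction tree to $G[P\cup P']$ and apply Lemma 3 to $P$, obtaining a bag $Z$.

Suppose $|Z|\le N/32$. Collect components of $G[P\cup P']-Z$ until they contain at least $|P|/4$ vertices of $P$. They then contain at most $3|P|/4$. This divides the components into two groups, each with at least $N/32$ vertices of $P$. One group also has at least $N/32$ vertices of $P'$. By the choice of $\rho$, an edge joins the groups, which is impossible.

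Some maximal clique therefore contains more than $W+1$ vertices of $P\cup P'$. By Step 1 it is $B_r$. In particular, $P\cup P'$ cannot be entirely eliminated before $r$.

*Step 3: every clause $c$ has a chosen literal.* Suppose first that $B_r$ contains at least $\beta N$ vertices of layer $T-1$ of $Q_c$. By Lemma 11, it omits at most $(c_0+1)N$ vertices of $Q_c$. This also bounds $|K_r\cap Q_c|$.

Let $\sigma$ count the selectors in $K_r$ that belong to literals of $c$. Since $K_r$ is connected, each link vertex in it has a parent in it. Every vertex of $B_r\cap Q_c$ is therefore the source, a neighbor of $K_r\cap Q_c$, or in the column of one of these $\sigma$ selectors. Hence

$$TN-(c_0+1)N\le1+\Delta(c_0+1)N+T\sigma.$$

The choice of $T$ gives $\sigma\ge3N/4$, so one of the at most three literals of $c$ is chosen.

In the other case, Lemma 5 gives a connected set $Y$ of more than $N/2$ vertices in layer $T-1$, disjoint from $B_r$. In a junction tree, the cliques meeting $Y$ form a subtree that avoids $B_r$. Let $C$ be the neighbor of $B_r$ toward that subtree. Every vertex of $B_r$ adjacent to $Y$ belongs to $C$.

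Fix $\lambda\in c$. More than $N/2$ of its selectors are adjacent to $Y$. By Step 1 applied to $C$, at most $W+1$ of them are in $B_r$. The others are adjacent to $r$ but absent from $B_r$, so they were eliminated before $r$. Thus $\lambda$ is chosen.

It follows that an unsatisfiable formula gives $w_0>\beta N/100$. With $N=|\varphi|^{\lceil2/\epsilon\rceil}$, this exceeds $n^{1-\epsilon}$ for all sufficiently large formulas. The expanders can be constructed in polynomial time [8], increasing $N$ by a constant factor if necessary. □

Applying the theorem with $\epsilon/2$ shows that approximating $S_0$ within a factor $2^{n^{1-\epsilon}}$ is NP-hard.

## 5 OBSERVED VARIABLES

In this section all variables are random. Observed variables have cardinality 1, and hidden variables have arbitrary cardinalities of at least 2.

Consider a triangulation that is contained in an optimal one and has state space $\mathcal E>S^*$. Let $\mathcal E_{\max}$ be the state space of its most expensive clique. Bartels and Bilmes proved that $\mathcal E<S^*+n^2\mathcal E_{\max}$, and conjectured that $n^2$ can be replaced by the number of observations [2, Theorem 19 and Conjecture 20]. We first show that no function of that number suffices, and that a better elimination order does not close the gap. We then give a multiplicative bound.

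**Theorem 21.** *For every $t\ge1$ there is a network with two observed variables, $3t$ hidden binary variables, and $S^*=8t$, in which an optimal triangulation contains a triangulation with $\mathcal E=10t$ and $\mathcal E_{\max}=8$. Moreover, $S_0\ge10t-10\log(10t)$.*

*Proof.* Let $z_1,z_2$ be observed. For $1\le i\le t$, take the arcs $z_1\to a_i$, $z_2\to b_i$, $a_i\to c_i$, and $b_i\to c_i$. Each set $\{a_i,b_i,c_i\}$ is a triangle of $G$.

A clique containing $j\ge1$ of these triangles costs at least $8^j\ge8j$. The cliques $\{a_i,b_i,c_i,z_1,z_2\}$ therefore form an optimal triangulation, of state space $8t$. Eliminating $a_i,c_i,b_i$ for each $i$, and then $z_1,z_2$, gives a subgraph of it. The maximal cliques of this subgraph are $\{a_i,b_i,c_i,z_1\}$ and $\{b_i,z_1,z_2\}$, so its state space is $10t$.

Now take any order. Call $i$ early if $a_i$ and $b_i$ both precede both observed vertices, and let $s$ count the early indices. For an early $i$, the first vertex eliminated from its triangle creates a maximal clique of cost 8 with at most one observed vertex. The later of $a_i,b_i$ creates a clique containing itself, $z_1$, and $z_2$. This lies in a second maximal clique, of cost at least 2. Both maximal cliques have the form $B_u$ with $u$ in triangle $i$, so the total cost is at least $10s$.

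The clique of the first observed vertex eliminated contains $a_i$ or $b_i$ for every index that is not early. It costs at least $2^{t-s}$. If the total is at most $10t$, then $s\ge t-\log(10t)$, which proves the bound. □

**Theorem 22.** *If all variables are random and $z$ of them are observed, then $S_0\le2S^*+z$. The coefficient 2 cannot be lowered, even if $z$ is replaced by any polynomial in $z$.*

*Proof.* Let $Z$ be the observed set. Deleting $Z$ from an optimal triangulation leaves a triangulation of $G-Z$ with state space at most $S^*$. When all variables are random with cardinality at least 2, some elimination is optimal [2, Theorem 18]. Choose such an order for $G-Z$, and eliminate $Z$ last.

For hidden $v$, the set $B_v\setminus Z$ is its elimination clique in $G-Z$. Assign it to a maximal clique $M$ of that triangulation containing it. The sets assigned to $M$ are distinct suffixes of $M$ in the elimination order. Their state spaces decrease by a factor of at least 2 each time, so they sum to less than twice that of $M$. For observed $v$, the set $B_v$ costs 1. This proves the inequality.

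For sharpness, fix $j$ and take a complete acyclic network on a set $P$ of $p>j$ hidden binary variables. For every $A\subseteq P$ with $|A|\le j$, add an observed vertex $z_A$ with parents $P\setminus A$. Then $S^*=2^p$ and $z=O(p^j)$.

In any order, let $A_i$ be the first $i$ hidden vertices eliminated, for $0\le i\le j$. Every neighbor of $z_{A_i}$ comes after all of $A_i$, so no fill-in edge joins $z_{A_i}$ to $A_i$. A maximal clique containing $z_{A_i}$ and its parents thus has hidden part exactly $P\setminus A_i$. These cliques are distinct, and so $S_0\ge(2-2^{-j})2^p$. Let $p$ grow, and then $j$. □

## 6 CONCLUSION

This paper determined, up to constant factors, the worst-case width of elimination with a given number of extra edges, for equal cardinalities and width bounds $k\ge3$. No rule for selecting $o(n^2/\log n)$ extra edges can guarantee a polynomial approximation of the optimal state space, even on binary networks of bounded degree. The best elimination order was shown to be NP-hard to approximate within a nearly exponential factor. Observed variables alone cost at most a factor of two plus one state per observation, although the conjectured additive bound is false.

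Two questions remain. The first is whether the upper bound of Theorem 9 can be attained with ancestral edges only. The second is whether the gap in Theorem 20 can be raised to $2^{\Omega(n)}$.
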